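# *All and only, by least squares*: Shared–Private Factorization of Arbitrary Multimodal Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-identifiability theorems for multimodal learning usually assume that every modality determines the shared latent exactly, and they describe only global optima. We remove both restrictions. We introduce AnchorCascade, which trains a least-squares mean-anchor loss level by level and emits one random bit per level. For every joint distribution, its shared code $U$ predicts every target with at most five times the average excess risk of a single modality. For every candidate latent $S$ at once, the leakage $I(U;X\mid S)$ is at most twelve times the error with which $S$ satisfies the exact model, up to an arbitrarily small tolerance. The leakage bound holds at all stationary points and depends on no dimension, alphabet size or number of levels. Each private code is exactly independent of $U$ and, together with $U$, determines its modality. When the modalities have finite total correlation, the whole construction consists of least-squares regressions. In factor models, one hyperparameter selects exactly the factors seen by more than any prescribed number of modalities. A lower bound shows that our leakage rate is optimal up to a logarithm of the number of modalities.

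## 1. Introduction

A shared–private factorization of modalities $X=(X_1,\dots,X_M)$ should place *all and only* their common information in one code and the remainder in private codes. Vo et al. [1] pursue this goal with FAnchor. It aligns the modalities with their mean, called the anchor, and reconstructs each modality from coarse to fine, optionally conditioning on the anchor. Their guarantee concerns the shared code, at a global minimum, when a latent of known dimension is an exact function of each modality.

The harder case, which they study experimentally, is that of *entangled* modalities, and exact guarantees do not extend to it by continuity. Let $S$ be a fair bit. Let $X_m$ consist of an independent noise level $R_m$, uniform on $[\alpha,2\alpha]$, and a copy of $S$ flipped with probability $R_m$. However small $\alpha>0$ is, perfectly aligned encoders are constant. On the other hand, any encoder that preserves $I(X_1;X_2)$ reveals $R_1$, and so leaks infinitely many nats.

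We ask whether a tractable procedure can find the shared information whenever it exists approximately, with leakage proportional to the error of the approximation. We measure that error, for a candidate latent $S$, by
$$
\varepsilon(S)=\frac1M\sum_{m}I(S;X\mid X_m),\qquad \delta(S)=\frac1M\,\mathrm{TC}(X\mid S).
$$
Here $\mathrm{TC}(X\mid S)=\mathbb E\,\mathrm{KL}(P_{X|S}\,\|\prod_m P_{X_m|S})$ is the conditional total correlation. The first quantity is what one modality misses about $S$. The second is the dependence that $S$ leaves unexplained. Both vanish in the exact model.

**Contributions.** We show that the ingredients of FAnchor answer this question once they are applied recursively (Section 3).

1. **Shared code.** For every distribution, one code $U$ is within a factor of five of the average modality in excess risk on every task. It also satisfies $I(U;X\mid S)\le 12(\varepsilon(S)+\delta(S))$ for every $S$, up to the training tolerance. The second bound needs only stationarity (Theorems 1 and 2).
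2. **Private codes.** Residual coding gives lossless private codes that are exactly independent of $U$, without augmentations or an independence penalty. The coarse reconstruction recovers the shared component of any bounded embedding with squared error $O(\varepsilon+\delta)$ (Theorem 3).
3. **Sharpness and identification.** The admissible range of the hyperparameter is optimal, and the leakage rate is optimal up to $\log M$ (Proposition 4). We deduce identifiability for unknown dimension, for partial sharing, and for many arbitrarily noisy modalities (Section 5).

As in [1–4], all results concern the population distribution and unrestricted encoder capacity.

## 2. Background and related work

### 2.1 Identifiability of shared factors

Alignment with entropy maximization has been analyzed for an exactly shared latent of known dimension in [2–4], and [1] carries this analysis over to the mean anchor. Lyu et al. [5] treat private components using invertibility and an independence constraint. Gresele et al. [6] allow noisy views of independent sources. A recent tutorial lists the relaxation of identifiability conditions among its open problems [7].

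Under approximate redundancy or conditional independence, cross-view prediction is known to preserve task information [8, 9]. These are "all" statements, and they do not bound the private information retained.

### 2.2 Approximate common information

The exact common variable of Gács and Körner [10] is trivial for most distributions. Relaxations include the region of tension [11], relaxed Wyner information [12], and the extraction of a variable that leaves small conditional maximal correlation [13]. The last is close to our notion of completeness. The information sieve [14] extracts common factors and remainders layer by layer.

Wentworth and Lorell [15] show that a latent that makes the views independent approximately determines any latent that each view nearly determines. Our conditions on $S$ are of this kind. Their result compares two good latents but does not produce one.

The closest guarantees for entangled data are those of DisentangledSSL [16] and RePercENT [17]. They concern global optima of mutual-information objectives for pairs of modalities. We know of no earlier bound on leakage in nats, for general distributions, that holds at stationary points or is attained by regression.

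### 2.3 Tools

One level of our method is a box-constrained form of generalized canonical correlation analysis [18], trained by alternating conditional expectations [19]. Conditioning repeatedly on weak measurements is stochastic localization [20], in its linear-tilt form [21] and with its information-theoretic interpretation [22]. The private codes are a regression version of posterior matching [23]. The bare existence of an independent complement is the functional representation lemma [24]. The new step is Theorem 1, which turns stationarity into a bound on the total leakage of all levels.

## 3. AnchorCascade: shared–private factorization

Write $\operatorname{avg}_m=\frac1M\sum_m$, let $\|\cdot\|$ be the $L^2$ norm, and set $\mathrm{mmse}(F\mid Y)=\|F-\mathbb E[F\mid Y]\|^2$. For a tuple $g=(g_m)$, put $\|g\|^2=\operatorname{avg}_m\|g_m\|^2$. Fix a weight $\lambda>0$, a signal strength $\eta\in(0,1)$ and a tolerance $\zeta>0$, and let
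$$
\gamma=1+\lambda,\qquad \kappa=\frac1{1-\eta^2},\qquad C=1+\frac1\lambda .
$$
The *default values* are $\lambda=\eta=1/4$. All coin flips are independent of the data and of any latent or target.

### 3.1 Learning the shared code

The shared code is a sequence of signs $U=(b_1,b_2,\dots)$ with prefixes $U_k$. At level $k$, let $H=U_{k-1}$ be the history. Each modality has an adapter $g_m(X_m,H)\in[-1,1]$, and the anchor is $a=\operatorname{avg}_m g_m$. For a weight $\lambda_k\in[0,\lambda]$, the loss is
$$
\mathcal L(g)=\operatorname{avg}_m\|g_m-a\|^2-\lambda_k\,\|a-\mathbb E[a\mid H]\|^2. \tag{1}
$$
This is the asymptotic anchor loss of [1], with the entropy of the anchor replaced by its variance given the coarser levels. After training, we draw $b_k\in\{\pm1\}$ with mean $\eta a$ and pass to the next level.

A training step consists of $M+1$ regressions of the anchor, followed by clipping to $[-1,1]$:
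$$
y_m(g)=(1+\lambda_k)\,\mathbb E[a\mid X_m,H]-\lambda_k\,\mathbb E[a\mid H],\qquad (\mathsf Tg)_m=\operatorname{clip}y_m(g). \tag{2}
$$
The gradient of $\mathcal L$ is $2(g-y(g))$, so the fixed points of $\mathsf T$ are the stationary points of the box-constrained problem. The *defect* of level $k$ is $\zeta_k=\|g-\mathsf Tg\|^2$, evaluated at the adapters that the level uses.

To initialize the levels, fix a countable family of *probes* $F_1,F_2,\dots$ that is $L^2$-dense among the $[-1,1]$-valued functions of $X$. Rational-valued simple functions on a countable generating algebra work for every distribution.

**Rule A (local search).** Take $\lambda_k=\lambda$, and schedule each probe at infinitely many levels. At a level with probe $F$, start from $g^F_m=\mathbb E[F\mid X_m,H]$, or from $g=0$ if $\mathcal L(g^F)>0$. Iterate $\mathsf T$ until $\zeta_k\le\zeta/(k(k+1))$.

This takes at most $\lceil\lambda k(k+1)/\zeta\rceil$ steps (Appendix A.3). If the modalities share infinitely many nats, local search might refine one feature forever. The next rule covers that case as well.

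**Rule B (convex program).** Schedule each pair $(j,\lambda_k)$ of a probe index and a rational weight in $[0,\lambda]$ at infinitely many levels. Put $c_k(g)=\mathbb E[(a-\mathbb E[a\mid H])F_j]$. Among adapters satisfying
$$
\|g-y(g)\|\le \eta\sqrt{2^{-j}\zeta}\;c_k(g), \tag{3}
$$
choose any whose $c_k(g)$ is at least half the supremum. The feasible set is convex and contains $0$.

### 3.2 Learning the private codes

For modality $m$, fix countably many $[-1,1]$-valued features that determine $X_m$. If $X_m$ is a normalized embedding, its coordinates will do. List them as $\phi_1,\phi_2,\dots$, with each appearing infinitely often. The private code $W_m=(w_1,w_2,\dots)$ is obtained by drawing $w_k\in\{\pm1\}$ with mean
$$
\tfrac12\big(\phi_k-\mathbb E[\phi_k\mid U,w_1,\dots,w_{k-1}]\big). \tag{4}
$$
Each bit thus encodes the residual of the best reconstruction so far. This extends the two-level Matryoshka reconstruction of [1] to many levels.

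## 4. AnchorCascade: formal guarantees

### 4.1 Assumptions on the data

We assume that $M\ge2$ and that all variables take values in standard Borel spaces. There is no generative model. A *latent* is any random variable jointly distributed with $X$.

**Definition 1 (Mediator).** A latent $S$ is a $(\beta,\delta)$-*mediator* if every finite-valued $V$ computed from $X$ and coin flips satisfies
$$
\operatorname{avg}_m I(V;X_m\mid S)\le\beta\, I(V;X\mid S)+\delta .
$$

Every latent is a $(1/M,\delta(S))$-mediator. Larger $\beta$ accommodates partially shared nuisance factors. If the modalities are functions of $S$ and of finitely many factors that are independent given $S$, each entering at most $r$ modalities, then $S$ is an $(r/M,0)$-mediator. Both facts are standard, and Appendix A.1 recalls their proofs.

**Definition 2 (Completeness).** The code $U$ is *complete* if every square-integrable function $F$ of $X$ satisfies
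$$
\mathrm{mmse}(F\mid U)\le C\operatorname{avg}_m\mathrm{mmse}(F\mid X_m,U). \tag{5}
$$

For a square-integrable target $T$, the *excess risk* of a representation $Y$ is $\mathcal E(T\mid Y)=\mathrm{mmse}(T\mid Y)-\mathrm{mmse}(T\mid X)$.

### 4.2 Identifiability of shared factors

The first theorem does not depend on how the adapters were found. All proofs are in Appendix A.

**Theorem 1 (Only shared information).** *Consider any cascade with $\sum_k\zeta_k\le\zeta$. Let $S$ be any $(\beta,\delta)$-mediator with $\varepsilon(S),\delta<\infty$ and $\beta\gamma\kappa<1$. Set*
$$
G=\frac{\gamma\kappa}{1-\beta\gamma\kappa},\qquad \varepsilon_\zeta=\big(\sqrt{\varepsilon(S)}+\sqrt\zeta\big)^2 .
$$
*Then*
$$
I(U;X\mid S)\le G^2\beta\,\varepsilon_\zeta+2G\big(\delta+\sqrt{\delta\,\varepsilon_\zeta}\big). \tag{6}
$$

With the default values and $\beta=1/M$, we have $\gamma\kappa=4/3$ and $G\le4$. Hence, for every $M$,
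$$
I(U;X\mid S)\le 12\,\big(\varepsilon_\zeta+\delta(S)\big)\qquad\text{for every latent } S.
$$
The same quantity bounds $I(U;T)$ for any attribute $T$ that is independent of $S$. If $\delta(S)=0$, the bound improves to $16\varepsilon_\zeta/M$.

The idea of the proof is as follows. A stationary anchor can sustain variation not explained by $S$ only if $S$ helps a modality to predict that anchor, or if the modalities remain dependent given $S$. In the first case, the emitted bit tells that modality something about $S$. The modalities have on average only $\varepsilon(S)$ nats left to learn, and this one budget pays for all levels.

**Theorem 2 (All shared information).** *Both rules give $\sum_k\zeta_k\le\zeta$. Under Rule B, $U$ is complete for every distribution. Under Rule A, it is complete whenever $I(U;X)<\infty$, which holds if $\mathrm{TC}(X)<\infty$ and $\gamma\kappa<M$. A complete code satisfies, for every target $T$,*
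$$
\mathcal E(T\mid U)\le C\operatorname{avg}_m\mathcal E(T\mid X_m). \tag{7}
$$
*Moreover, under Rule A:*

1. *If $F$ is the probe at $n$ of the first $L$ levels, then*
$$
\mathrm{mmse}(F\mid U_L)\le C\operatorname{avg}_m\mathrm{mmse}(F\mid X_m)+\frac{2\gamma}{\eta^2 n}\,I(U;X).
$$
2. *$\operatorname{avg}_m I(U;X\mid X_m)\le\kappa\lambda\, I(U;X)$.*

Taking $S$ constant in Theorem 1 bounds $I(U;X)$ by $2G\,\mathrm{TC}(X)/M$, up to terms that vanish with $\zeta$. So $\lambda$ governs a preservation–leakage trade-off even when no good latent exists. For small $\lambda$, the leakage in item 2 is $O(\lambda)$, while the excess risk is multiplied by at most $1+1/\lambda$.

### 4.3 The full factorization

Write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Theorem 3 (Factorization).** *Let $U$ be a complete code with $\sum_k\zeta_k\le\zeta$. Let $S$ be any latent, and put $\varepsilon=\varepsilon(S)$ and $J=I(U;X\mid S)$.*

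1. *Each $W_m$ is a sequence of independent fair signs, independent of $U$. Almost surely, $X_m$ is a function of $(U,W_m)$. This item holds for any code $U$.*
2. *For every target $T$, $\operatorname{Var}\mathbb E[T\mid W_m]\le C\operatorname{avg}_{n}\mathcal E(T\mid X_n)$. Also,*
$$
\mathrm{Hel}^2\big(P_{W_m,S,U},\,P_{W_m}\otimes P_{S,U}\big)\le2C\varepsilon .
$$
3. *For every embedding $e=e(X)$ in a Euclidean unit ball of any dimension,*
$$
\mathbb E\,\big|\mathbb E[e\mid U]-\mathbb E[e\mid S]\big|^2\le16C\varepsilon+4J .
$$
4. *Let $U^{(m)}$ be the code that modality $m$ generates alone, using $g_m$ in place of the anchor at every level. Then*
$$
\operatorname{avg}_m\mathbb E\,\mathrm{KL}\big(P_{U|X}\,\|\,P_{U^{(m)}|X_m}\big)\le\kappa\big(\sqrt\zeta+\gamma\sqrt{\varepsilon+J}\big)^2 .
$$

Item 2 bounds shared-to-private leakage for every predictor, linear or not. Item 3 is a robust form of block-identifiability, and with the default values its right side is at most $128(\varepsilon_\zeta+\delta(S))$. The residual $e-\mathbb E[e\mid U]$ recovers the private component $e-\mathbb E[e\mid S]$ with the same error. Item 4 shows that one modality suffices at inference when these errors are small.

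### 4.4 Sharpness

**Proposition 4 (Limits for any method).** *Let $U$ be any code computed from $X$ and coin flips.*

1. *If $\lambda>M-1$ and $U$ is complete, then $U$ determines $X$.*
2. *Let $S\sim\mathcal N(0,2C\,I_d)$ and $X_m=S+N_m$, with independent standard Gaussian noise. Then $\delta(S)=0$, and if $U$ satisfies (7),*
$$
I(U;X\mid S)\ge\frac{\varepsilon(S)}{2C\,M\log M}.
$$

Theorem 1 covers every $\lambda<M-1$ when $\eta$ is small, so this threshold cannot be raised. For fixed $\lambda$, its rate $\varepsilon/M$ is optimal up to the factor $\log M$.

## 5. Consequences in three settings

Say that $U$ *identifies* $S$ if $S$ is almost surely a function of $U$ and $I(U;X\mid S)=0$. In that case $P_{X|U}=P_{X|S}$, so the posterior given the code carries all and only the information in $S$ about the data.

### 5.1 Exactly shared content

**Corollary 5.** *Suppose that $S$ is a function of each modality and that the modalities are independent given $S$. Schedule the probes as in Rule A, take $\lambda_k=0$, and iterate (2) from $g^F$ to convergence. Then $U$ identifies $S$, and $S,W_1,\dots,W_M$ are mutually independent.*

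This covers the model of [1] with independent private latents. It needs no smoothness, density or knowledge of the dimension, and it includes the private codes.

### 5.2 Partially shared factors

Let each modality be an injective measurable function of a subset of the factors $Z_1,\dots,Z_n$. Fix $1\le r<M$. Call a factor *wide* if more than $r$ modalities see it, and *narrow* otherwise.

**Corollary 6.** *Suppose that the wide factors take finitely many values, with arbitrary dependence. Suppose that the narrow factors are independent of each other and of the wide ones. If*
$$
\frac{M}{r+1}<1+\lambda<\frac Mr ,
$$
*then at every level the iterates of Rule A have a stationary limit point. Any cascade built from such limit points identifies the tuple of wide factors.*

Thus $\lambda$ sets how many modalities must see a factor for it to count as shared. The subsets need not be known, and no separate loss per subset is needed, in contrast to [4].

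### 5.3 Scaling to many noisy modalities

**Corollary 7.** *Given $S$, let $X_1,X_2,\dots$ be independent with a common law $Q_S$. Suppose that $s\mapsto Q_s$ is injective and $I(S;X_1)<\infty$. There are weights $\lambda^{(M)}\to\infty$ such that Rule A on the first $M$ modalities, with $\eta=1/4$ and $\zeta=1$, gives*
$$
I(U;X\mid S)\to0\qquad\text{and}\qquad\mathrm{mmse}(T\mid U)\to0
$$
*for every square-integrable function $T$ of $S$.*

Here no modality need determine any function of $S$, and the noise law is unknown.

## 6. Conclusion

A mean anchor trained by least squares, and applied from coarse to fine, factorizes entangled modalities with errors controlled by the best available latent explanation. The leakage guarantee needs neither global optimization nor an estimate of mutual information.

There are three limitations. First, the results concern a random, sequential code and population regressions. They are not guarantees for the one-level FAnchor network, and we give no sample complexity. Second, private-to-shared leakage is bounded in nats, but preservation and shared-to-private leakage are bounded in squared error and Hellinger distance. Third, the statements for all targets at once hold in the limit of infinitely many levels. Our finite-level rate applies to the scheduled probes.

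## References

[1] H. Vo, M. Martínez-García, J. Fischer, I. Valera. Aligned, yet distinct: Shared–private factorization of multimodal representations with formal guarantees. arXiv:2611.36054, 2026.

[2] J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. NeurIPS, 2021.

[3] I. Daunhawer et al. Identifiability results for multimodal contrastive learning. ICLR, 2023.

[4] D. Yao et al. Multi-view causal representation learning with partial observability. ICLR, 2024.

[5] Q. Lyu, X. Fu, W. Wang, S. Lu. Understanding latent correlation-based multiview learning and self-supervision: An identifiability perspective. ICLR, 2022.

[6] L. Gresele et al. The incomplete Rosetta Stone problem. UAI, 2019.

[7] P. Karakasis, W. Saad. From common information to canonical correlation analysis and beyond. arXiv:2610.28978, 2026.

[8] C. Tosh, A. Krishnamurthy, D. Hsu. Contrastive learning, multi-view redundancy, and linear models. ALT, 2021.

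[9] J. Lee, Q. Lei, N. Saunshi, J. Zhuo. Predicting what you already know helps. NeurIPS, 2021.

[10] P. Gács, J. Körner. Common information is far less than mutual information. Probl. Control Inf. Theory, 1973.

[11] V. Prabhakaran, M. Prabhakaran. Assisted common information with an application to secure two-party sampling. IEEE Trans. Inf. Theory, 2014.

[12] M. Gastpar, E. Sula. Common information components analysis. arXiv:2002.00779, 2020.

[13] L. Yu, H. Li, C. W. Chen. Generalized common informations: Measuring commonness by the conditional maximal correlation. arXiv:1610.09289, 2016.

[14] G. Ver Steeg, S. Gao, K. Reing, A. Galstyan. Sifting common information from many variables. IJCAI, 2017.

[15] J. Wentworth, D. Lorell. Natural latents: Latent variables stable across ontologies. arXiv:2509.03780, 2025.

[16] C. Wang et al. An information criterion for controlled disentanglement of multimodal data. ICLR, 2025.

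[17] V. Rizou, P. Frossard, D. Thanou. RePercENT: Scaling disentangled representation learning beyond two modalities. arXiv:2606.05109, 2026.

[18] J. Kettenring. Canonical analysis of several sets of variables. Biometrika, 1971.

[19] L. Breiman, J. Friedman. Estimating optimal transformations for multiple regression and correlation. JASA, 1985.

[20] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields, 2020.

[21] Y. Chen, R. Eldan. Localization schemes. FOCS, 2022.

[22] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.

[23] O. Shayevitz, M. Feder. Optimal feedback communication via posterior matching. IEEE Trans. Inf. Theory, 2011.

[24] A. El Gamal, Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.

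[25] Y. Oohama. The rate-distortion function for the quadratic Gaussian CEO problem. IEEE Trans. Inf. Theory, 1998.

## A. Proofs

### A.1 The two examples of mediators

Expanding $\mathbb E\,\mathrm{KL}(P_{X|S,V}\|\prod_mP_{X_m|S})$ in two ways gives
$$
I(V;X\mid S)+\mathrm{TC}(X\mid S)=\mathrm{TC}(X\mid S,V)+\sum_mI(V;X_m\mid S).
$$
Hence every $S$ is a $(1/M,\delta(S))$-mediator.

The second example is Shearer's argument. Let $X_m$ be a function of $S$ and $(Z_i)_{i\in B_m}$. The chain rule and conditional independence of the factors give
$$
I(V;X_m\mid S)\le\sum_{i\in B_m}I(V;Z_i\mid Z_{<i},S).
$$
Each $i$ lies in at most $r$ of the sets $B_m$. So the sum over $m$ is at most $r\,I(V;Z\mid S)=r\,I(V;X\mid S)$. ∎

### A.2 Proof of Theorem 1

**Step 1. Information is comparable to accumulated variance.** Let $Y$ and $Y'$ be functions of $(X,S)$, let $a^k$ be the anchor of level $k$, and define
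$$
\Sigma(Y'\mid Y)=\frac{\eta^2}2\sum_{k\le L}\big\|\mathbb E[a^k\mid Y,Y',U_{k-1}]-\mathbb E[a^k\mid Y,U_{k-1}]\big\|^2 .
$$
The KL divergence between random signs with means $x,z\in[-\eta,\eta]$ equals $\int_z^x\frac{x-t}{1-t^2}\,dt$. It therefore lies between $(x-z)^2/2$ and $\kappa(x-z)^2/2$. Since $\mathbb E[b_k\mid X,S,U_{k-1}]=\eta a^k$, the chain rule gives
$$
\Sigma(Y'\mid Y)\le I(U_L;Y'\mid Y)\le\kappa\,\Sigma(Y'\mid Y). \tag{8}
$$

**Step 2. Stationarity at one level.** Drop the index $k$ from the anchor, and put
$$
a_S=\mathbb E[a\mid S,H],\qquad a_m=\mathbb E[a\mid X_m,H],\qquad a_{mS}=\mathbb E[a\mid X_m,S,H],
$$
$$
v_k=\|a-a_S\|^2,\qquad q_k=\operatorname{avg}_m\|a_{mS}-a_S\|^2,\qquad r_k=\operatorname{avg}_m\|a_{mS}-a_m\|^2 .
$$
For each history, the function $\psi(t)=\operatorname{clip}\big((1+\lambda_k)t-\lambda_k\mathbb E[a\mid H]\big)$ is $\gamma$-Lipschitz, and $(\mathsf Tg)_m=\psi(a_m)$. The adapter $g_m$ is a function of $(X_m,H)$, and $\psi(a_S)$ is a function of $(S,H)$. Therefore
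$$
v_k=\langle a-a_S,a\rangle=\operatorname{avg}_m\langle a_{mS}-a_S,\,g_m\rangle=\operatorname{avg}_m\langle a_{mS}-a_S,\,g_m-\psi(a_S)\rangle .
$$
Pointwise,
$$
|g_m-\psi(a_S)|\le|g_m-\psi(a_m)|+\gamma|a_m-a_{mS}|+\gamma|a_{mS}-a_S| .
$$
By Cauchy–Schwarz,
$$
v_k\le\gamma q_k+\sqrt{q_k}\,\big(\gamma\sqrt{r_k}+\sqrt{\zeta_k}\big). \tag{9}
$$

**Step 3. Summing over the levels.** Let $\mathsf V,\mathsf Q,\mathsf R$ be $\eta^2/2$ times the sums of $v_k,q_k,r_k$ over $k\le L$. Let $J_L=I(U_L;X\mid S)$, which is finite because $U_L$ takes finitely many values. By (8), Definition 1 and data processing,
$$
\begin{aligned}
J_L&\le\kappa\mathsf V,\\
\mathsf Q&\le\operatorname{avg}_mI(U_L;X_m\mid S)\le\beta J_L+\delta,\\
\mathsf R&\le\operatorname{avg}_mI(U_L;S\mid X_m)\le\varepsilon(S).
\end{aligned}
$$
Sum (9) and apply Cauchy–Schwarz over $k$. Since $\gamma\ge1$,
$$
\mathsf V\le\gamma\mathsf Q+\sqrt{\mathsf Q}\,\big(\gamma\sqrt{\mathsf R}+\sqrt\zeta\big)\le\gamma\big(\mathsf Q+\sqrt{\mathsf Q\,\varepsilon_\zeta}\big).
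$$
Hence $J_L\le\gamma\kappa\big(\beta J_L+\delta+\sqrt{\delta\varepsilon_\zeta}+\sqrt{\beta J_L\varepsilon_\zeta}\big)$. Rearranging,
$$
J_L\le G\big(\delta+\sqrt{\delta\varepsilon_\zeta}\big)+G\sqrt{\beta\varepsilon_\zeta J_L}\le G\big(\delta+\sqrt{\delta\varepsilon_\zeta}\big)+\tfrac12G^2\beta\varepsilon_\zeta+\tfrac12J_L .
$$
This is (6) for $U_L$. Finally, $J_L\uparrow I(U;X\mid S)$. ∎

### A.3 Proof of Theorem 2

**Step 1. Rule A reaches its tolerance.** Write $\mathcal L(g)=\|g\|^2-\Phi(g)$, where $\Phi(g)=\|a\|^2+\lambda\|a-\mathbb E[a\mid H]\|^2$. The function $\Phi$ is convex with gradient $2y$, where $y=y(g)$. Since $g'=\mathsf Tg$ is the projection of $y$ onto the box,
$$
\mathcal L(g')-\mathcal L(g)\le\|g'-y\|^2-\|g-y\|^2\le-\|g-g'\|^2 .
$$
The initial loss is at most $0$, and $\mathcal L\ge-\lambda$. So the defects of the iterates sum to at most $\lambda$, and one of the first $n$ is at most $\lambda/n$. The chosen adapters satisfy
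$$
\mathcal L(g)\le\min\{0,\mathcal L(g^F)\}. \tag{10}
$$

**Step 2. Rule A gives a complete code.** At a level with probe $F$, let $P_m=\mathbb E[\,\cdot\mid X_m,H]$, $K=\operatorname{avg}_mP_m$ and $f=F-\mathbb E[F\mid H]$. Then $\mathcal L(g^F)=\langle f,Kf\rangle-\gamma\|Kf\|^2$. Expanding $\gamma\|Kf-f/\gamma\|^2\ge0$ gives
$$
-\mathcal L(g^F)\ge\langle f,Kf\rangle-\frac{\|f\|^2}\gamma=\frac\lambda\gamma\,\mathrm{mmse}(F\mid H)-\operatorname{avg}_m\mathrm{mmse}(F\mid X_m,H). \tag{11}
$$
Put $A_k=\|a^k-\mathbb E[a^k\mid U_{k-1}]\|^2$. By (1) and (10), $-\mathcal L(g^F)\le\lambda A_k$. Thus
$$
\mathrm{mmse}(F\mid U_{k-1})\le C\operatorname{avg}_m\mathrm{mmse}(F\mid X_m,U_{k-1})+\gamma A_k. \tag{12}
$$
By (8), $\sum_kA_k\le2I(U;X)/\eta^2$. When $\mathrm{TC}(X)<\infty$ and $\gamma\kappa<M$, this is finite by Theorem 1 with $S$ constant.

If $I(U;X)<\infty$, then $A_k\to0$. Let $k\to\infty$ along the levels with probe $F$. Martingale convergence in (12) gives (5) for $F$. Both sides of (5) are continuous and homogeneous of degree two, so it extends from the probes to all square-integrable functions of $X$.

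For item 1, apply (12) at whichever of the $n$ levels has the smallest $A_k$, and use that conditioning decreases the mmse. For item 2, (10) gives
$$
\operatorname{avg}_m\|a-P_ma\|^2\le\operatorname{avg}_m\|a-g_m\|^2\le\lambda A_k .
$$
Sum over $k$ and apply (8) to both ends.

**Step 3. Rule B reaches its tolerance.** Let $c_k$ denote the value of $c_k(g)$ at the chosen adapters. At a level with probe $F=F_j$,
$$
\eta c_k=\big\langle b_k,\ \mathbb E[F\mid U_k]-\mathbb E[F\mid U_{k-1}]\big\rangle .
$$
Since $\|b_k\|=1$, we get $\eta^2c_k^2\le\mathrm{mmse}(F\mid U_{k-1})-\mathrm{mmse}(F\mid U_k)$. Hence
$$
\sum_{k\text{ with probe }F_j}\eta^2c_k^2\le1. \tag{13}
$$
Clipping cannot increase the distance to $g$, so (3) gives $\zeta_k\le2^{-j}\zeta\,\eta^2c_k^2$. Summing over $k$ and $j$ yields $\sum_k\zeta_k\le\zeta$.

**Step 4. Rule B gives a complete code.** Now work on $L^2(X,U)$, with $P_m=\mathbb E[\,\cdot\mid X_m,U]$, $P_0=\mathbb E[\,\cdot\mid U]$ and $K=\operatorname{avg}_mP_m$. The operator $K$ is self-adjoint, has spectrum in $[0,1]$, and commutes with $P_0$. Put $f=F_j-P_0F_j$. By the identity in (11), inequality (5) for $F_j$ is equivalent to
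$$
\langle f,Kf\rangle\le\|f\|^2/\gamma. \tag{14}
$$

Suppose that (14) fails. Then the spectral measure of $f$ gives mass $p>0$ to $[1/\gamma,1]$. Split this interval into $n$ equal parts. On one of them, with left endpoint $\rho$, the spectral component $\varphi$ of $f$ has $\|\varphi\|^2\ge p/n$. Note that $P_0\varphi=0$.

Take $g_m=P_m\varphi$ and the weight $1/\rho-1\in[0,\lambda]$. Define $y(g)$ and $c(g)$ as in Section 3.1, with $U$ in place of $H$. Then $a=K\varphi$ and $y_m(g)=P_mK\varphi/\rho$, so
$$
\|g-y(g)\|\le\frac{\|(K-\rho)\varphi\|}\rho\le\frac{\gamma\|\varphi\|}n,\qquad c(g)=\langle K\varphi,\varphi\rangle\ge\frac{\|\varphi\|^2}\gamma .
$$
The ratio of the first quantity to the second is at most $\gamma^2/\sqrt{np}$. So (3) holds strictly when $n$ is large.

It remains strict if we replace the weight by a nearby rational in $[0,\lambda]$, and each $g_m$ by an $L^2$-close bounded function of $(X_m,U_{k_0})$ for some $k_0$. Since (3) is homogeneous, we may rescale these adapters into $[-1,1]$.

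Keep these adapters fixed. By martingale convergence, at every sufficiently late level scheduled with this probe and weight they are feasible and have $c_k(g)\ge c(g)/2>0$. So the chosen adapters have $c_k\ge c(g)/4$ infinitely often, which contradicts (13). Thus (5) holds for every probe, and it extends as in Step 2.

**Step 5. Targets.** Let $F=\mathbb E[T\mid X]$. If $Y$ is computed from $X$ and coin flips, then $\mathcal E(T\mid Y)=\mathrm{mmse}(F\mid Y)$. So (7) follows from (5). ∎

### A.4 Proof of Theorem 3

**Step 1. Independence and losslessness.** By (4), $\mathbb E[w_k\mid U,w_{<k}]=0$. Hence the $w_k$ are independent fair signs, independent of $U$.

Let $D=\phi_k-\mathbb E[\phi_k\mid U,w_{<k}]$ and $s=\mathbb E[D^2\mid U,w_{<k}]$. Then $\mathbb E[Dw_k\mid U,w_{<k}]=s/2$. Adding $sw_k/2$ to the reconstruction leaves an error of
$$
\mathbb E(D-sw_k/2)^2=\mathbb Es-\mathbb Es^2/4\le\mathbb Es-(\mathbb Es)^2/4 .
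$$
Each visit to a feature therefore raises the reciprocal of its mmse by at least $1/4$, and after $n$ visits the mmse is at most $4/n$. So every feature, and hence $X_m$, is a function of $(U,W_m)$. This proves item 1.

**Step 2. The code nearly separates $S$ from $X$.** Let $P$ be the law of $(X,U,S)$ and let $P^*=P_{X,U}P_{S|U}$. We claim that
$$
\mathrm{Hel}^2(P,P^*)\le2C\varepsilon. \tag{15}
$$
First let $S$ take finitely many values, and put $F_s=\sqrt{P(S=s\mid X)}$. Set
$$
\alpha_s=\sqrt{\mathbb E[F_s^2\mid U]}=\sqrt{P(S=s\mid U)},\qquad \mu_s=\mathbb E[F_s\mid U]\in[0,\alpha_s].
$$
Then
$$
\mathbb E[(F_s-\alpha_s)^2\mid U]=2\alpha_s(\alpha_s-\mu_s)\le2(\alpha_s^2-\mu_s^2)=2\operatorname{Var}(F_s\mid U).
$$
By (5) and the inequality $\mathrm{Hel}^2\le\mathrm{KL}$,
$$
\mathrm{Hel}^2(P,P^*)\le2\sum_s\mathrm{mmse}(F_s\mid U)\le2C\operatorname{avg}_m\sum_s\big\|F_s-\sqrt{P(S=s\mid X_m)}\big\|^2\le2C\varepsilon .
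$$
For general $S$, apply this to finite quantizations that increase to $\sigma(S)$. Quantizing does not increase $\varepsilon$, and the Hellinger distance converges along a generating filtration. This proves (15).

**Step 3. Shared-to-private leakage.** With $F=\mathbb E[T\mid X]$, the independence of $W_m$ and $U$ gives
$$
\mathbb E[T\mid W_m]-\mathbb ET=\mathbb E\big[F-\mathbb E[F\mid U]\ \big|\ W_m\big].
$$
Its squared norm is at most $\mathcal E(T\mid U)$, and (7) applies.

Next, generate $W_m$ from $(X,U)$ by the same rule under $P$ and under $P^*$. Under $P^*$, it is independent of $U$, and independent of $S$ given $U$. So $(W_m,S,U)$ has law $P_{W_m}\otimes P_{S,U}$ under $P^*$. Data processing in (15) completes item 2.

**Step 4. The coarse reconstruction.** The means of $e$ under two laws differ by at most twice their total variation distance. The laws $P$ and $P^*$ have the same $(U,S)$-marginal, and $\mathrm{TV}\le\mathrm{Hel}$. Therefore
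$$
\mathbb E\big|\mathbb E[e\mid U,S]-\mathbb E[e\mid U]\big|^2\le4\,\mathrm{Hel}^2(P,P^*)\le8C\varepsilon .
$$
Pinsker's inequality gives $\mathbb E|\mathbb E[e\mid U,S]-\mathbb E[e\mid S]|^2\le2J$. Item 3 follows from $|x+y|^2\le2|x|^2+2|y|^2$.

**Step 5. One modality alone.** By the chain rule and the bound on the binary divergence in A.2, the left side of item 4 is at most
$$
\kappa\,\frac{\eta^2}2\sum_k\operatorname{avg}_m\|g_m-a\|^2,
$$
where $g$ and $a$ are those of level $k$. The mean minimizes the average squared distance. In the notation of A.2, this gives
$$
\big(\operatorname{avg}_m\|g_m-a\|^2\big)^{1/2}\le\big(\operatorname{avg}_m\|g_m-\psi(a)\|^2\big)^{1/2}\le\sqrt{\zeta_k}+\gamma\big(\operatorname{avg}_m\|a_m-a\|^2\big)^{1/2}.
$$
By (8),
$$
\frac{\eta^2}2\sum_k\operatorname{avg}_m\|a_m-a\|^2\le\operatorname{avg}_mI(U;X\mid X_m)\le\operatorname{avg}_m\big[I(U;S\mid X_m)+I(U;X\mid X_m,S)\big]\le\varepsilon+J .
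$$
Minkowski's inequality over $k$ proves item 4. ∎

### A.5 Proof of Proposition 4

**Item 1.** Let $F$ be a bounded function of one modality. Then (5) gives $\mathrm{mmse}(F\mid U)\le C(1-1/M)\,\mathrm{mmse}(F\mid U)$. The factor is less than $1$ when $\lambda>M-1$, so $F$ is a function of $U$.

**Item 2.** We follow the converse for the Gaussian CEO problem [25]. We use the conditional entropy power inequality [24]: if $Y,Z\in\mathbb R^d$ and $Z$ is independent of $(Y,U)$, then
$$
e^{2h(Y+Z|U)/d}\ge e^{2h(Y|U)/d}+e^{2h(Z)/d}.
$$
Put $\sigma^2=2C$, $v=1/(M+\sigma^{-2})$ and $v_1=1/(1+\sigma^{-2})$. Write $S=Y+Z$ with $Y=\mathbb E[S\mid X]$. Then $Z\sim\mathcal N(0,vI_d)$ is independent of $(X,U)$.

Let $I=I(U;S)$ and $J=I(U;X\mid S)$, and assume $J<\infty$. Since $I(U;Y)\le I(U;X)=I+J$, the entropy power inequality gives
$$
\sigma^2\ge(\sigma^2-v)e^{-2J/d}+v\,e^{2I/d}.
$$
By (7), each coordinate of $S$ has mmse at most $v+C(v_1-v)\le C$ given $U$. The Gaussian maximum entropy bound then gives $e^{2I/d}\ge\sigma^2/C=2$. Using $e^{-x}\ge1-x$ and $(\sigma^2-v)/v=M\sigma^2$, we obtain $J\ge d/(4CM)$. Finally, $\varepsilon(S)=\frac d2\log(v_1/v)\le\frac d2\log M$. ∎

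### A.6 Proof of Corollary 5

Suppose inductively that $H$ is a function of $S$ and coin flips. With weight zero, clipping is inactive, and the successive anchors are $K^tF$, with $K$ as in Step 2 of A.3. Conditional independence gives
$$
K^tF=\mathbb E[F\mid S]+M^{-t}\sum_m\big(\mathbb E[F\mid X_m]-\mathbb E[F\mid S]\big).
$$
So every adapter converges to $\mathbb E[F\mid S]$. This continues the induction and proves $I(U;X\mid S)=0$.

By the law of large numbers, the bits with probe $F_j$ determine $\mathbb E[F_j\mid S]$. Since the probes are dense and $S$ is a function of $X$, the code $U$ determines $S$.

Given $U$, the modalities are independent, and so are the private codes. Each private code is independent of $U$ by Theorem 3. Hence $U,W_1,\dots,W_M$ are mutually independent. ∎

### A.7 Proof of Corollary 6

Let $S$ be the tuple of wide factors, and suppose inductively that $H$ is a function of $S$ and coin flips.

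**Step 1. Narrow factors are removed.** For a narrow factor $Z_i$, let $E_i=\mathbb E[\,\cdot\mid Z_{-i},H]$ and define the seminorm $\|f\|_i=\|f-E_if\|$.

If modality $m$ does not see $Z_i$, then $\|(\mathsf Tg)_m\|_i=0$. If it does, then $P_m=\mathbb E[\,\cdot\mid X_m,H]$ commutes with $E_i$, because $Z_i$ is independent of $(Z_{-i},H)$. A $\gamma$-Lipschitz map multiplies a conditional standard deviation by at most $\gamma$, so $\|(\mathsf Tg)_m\|_i\le\gamma\|P_ma\|_i\le\gamma\|a\|_i$. Each iteration therefore multiplies $\|a\|_i$ by at most $\gamma r/M<1$.

By the Efron–Stein inequality, $\|a-\mathbb E[a\mid S,H]\|^2\le\sum_{i\text{ narrow}}\|a\|_i^2$, which tends to zero along the iterates. The functions of $(S,H)$ form a finite-dimensional space, so the anchors have a convergent subsequence. The next iterate is a continuous function of the anchor, so the adapters have a limit point.

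By Step 1 of A.3, every limit point is stationary and satisfies (10). Its anchor is a function of $(S,H)$. This continues the induction, and $I(U;X\mid S)=0$.

**Step 2. Wide factors are recovered.** The information $I(U;X)$ is at most the entropy of $S$, which is finite. So $U$ is complete by Step 2 of A.3. For a function $F$ of one wide factor, (5) gives
$$
\mathrm{mmse}(F\mid U)\le C\Big(1-\frac{r+1}M\Big)\mathrm{mmse}(F\mid U).
$$
The factor is less than $1$ exactly when $\gamma(r+1)>M$. Hence $U$ determines $S$. ∎

### A.8 Proof of Corollary 7

**Step 1. Leakage.** By the law of large numbers and injectivity, $S$ is a function of $(X_2,X_3,\dots)$. Therefore
$$
I(S;X_n\mid X_{<n})=I(S;X_1)-I(X_1;X_2,\dots,X_n)\to0 ,
$$
and so $I(S;X_1,\dots,X_M)=o(M)$. Choose $\lambda=\lambda^{(M)}\to\infty$ with $\lambda^2(1+I(S;X))/M\to0$.

We have $\delta(S)=0$ and $\varepsilon(S)\le I(S;X)$. For large $M$, $\gamma\kappa<M$ and $G=O(\lambda)$. Theorem 1 gives $I(U;X\mid S)\to0$.

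**Step 2. Recovery.** Since $\mathrm{TC}(X)\le M\,I(S;X_1)<\infty$, the code is complete for large $M$. For $|\phi|\le1$, put $F=\operatorname{avg}_m\phi(X_m)$ and $f=F-\mathbb E[F\mid U]$. Completeness in the form (14) gives
$$
\|f\|^2=\operatorname{avg}_m\langle P_mf,\phi(X_m)\rangle\le\langle f,Kf\rangle^{1/2}\le\|f\|/\sqrt\gamma .
$$
Also $\|F-\int\phi\,dQ_S\|\le M^{-1/2}$. Hence $\mathrm{mmse}\big(\int\phi\,dQ_S\mid U\big)\to0$.

The bounded functions of $S$ whose mmse tends to zero form an algebra that is closed under bounded $L^2$ limits. By injectivity, the functions $\int\phi\,dQ_S$ generate $\sigma(S)$. The monotone class theorem gives the claim for every bounded function of $S$, and $L^2$ approximation gives it for every square-integrable one. ∎
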